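\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\title{Taming heavy-tailed features and unknown corruption\\ by screening and pairing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhu and Zhou estimated the coefficients of a corrupted generalized linear model at the rate $(d\log n/n)^{1/2}$. They assumed fourth moments of features and responses, a known link, and corruption nearly uncorrelated with the features. We obtain the optimal rate $\{(d+t)/n\}^{1/2}$, with probability $1-e^{-t}$ and in polynomial time, and show that each of these assumptions can be removed. The tails of the features need only be controlled through one quantile. Under a conditional non-degeneracy condition on the design, the direction of the coefficient vector is estimable at this rate when the link and the corruption are both unknown and the corruption is correlated with the features. No symmetry or smoothness of the design is needed. When two-dimensional marginals have a density bounded below near the origin, we recover the whole vector in two cases: independent corruption with an unknown law that need not have a mean, and mislabeling at unknown rates. The main device is to compare observations that are neighbors along the current estimate.
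\end{abstract}

\section{Introduction}

Regression data often have extreme feature values and unreliable responses at the same time. Robust procedures usually deal with this by assuming a few finite moments, together with errors that average out. Both assumptions are hard to check, and the second fails for something as common as a wrong label. Can one keep the accuracy of the Gaussian linear model when no moment exists? Can one do so without knowing how the responses were corrupted?

For mean estimation, a finite variance suffices for Gaussian-type deviations \cite{Cat,LM}, even in polynomial time \cite{Hop}. Efficient analogues exist for linear regression \cite{CHK,PJL}, and recently for noise of infinite variance \cite{TLSJ}. These regression results assume at least four moments of the features. For the generalized linear model (GLM), robust gradient descent \cite{PSBR} has a bound in which the dimension $d$ multiplies the log-confidence $t$. The tournament of \cite{BM} makes the two additive, but it needs fourth-moment conditions and is not known to be tractable. The $\rho$-estimator of \cite{BC} allows any design. Its bound has a logarithmic factor and a term for the Hellinger distance to the model, which does not vanish when all responses are corrupted.

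Our starting point is the corrupted GLM (CGLM) of Zhu and Zhou \cite{ZZ}, in which a GLM response $y$ is observed as $z=y+\epsilon$. Their Theorem 1 bounds the error of a shrinkage estimator by $C\xi(d\log n/n)^{1/2}$ with probability $1-3n^{1-\xi}$. It requires fourth moments of $x$ and $z$, and $\|\EE\epsilon x\|_2=O\{(d/n)^{1/2}\}$. Mislabeling violates the last condition, and their Corollary 1 treats it only when the flip probability is known.

When the corruption is unknown, the problem becomes a single-index model. Efficient estimators with optimal dependence on $d$ are available for Gaussian designs \cite{PV}, elliptical designs \cite{GMW,Wei} and designs with a known density \cite{YBL}. For general designs, root-$n$ rates in fixed dimension are known under smoothness conditions \cite{She,HJS,BGH}; see \cite{HAS} for unknown misclassification rates. Rank estimators attain $(d/n)^{1/2}$ under smoothness conditions \cite{FHLZ}, but they maximize a discontinuous, nonconcave objective. The Isotron and its successors \cite{KS,KKKS,ZWDD} run in polynomial time on broad classes of designs, with guarantees slower than root-$n$.

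The message of this paper is that neither moments nor knowledge of the corruption is needed for the optimal rate. We prove the bound $C\{(d+t)/n\}^{1/2}$, for polynomial-time estimators, in three settings.
\begin{itemize}
\item Theorem \ref{thm:1} treats a known link and centered corruption. It covers the hypotheses of Theorem 1 of \cite{ZZ}, and also features with no moments.
\item Theorem \ref{thm:2}, our main result, estimates the direction when the link and the corruption are unknown. To our knowledge, no polynomial-time estimator was known to attain this rate for an unknown link and a general unknown design, even with bounded data.
\item Theorem \ref{thm:3} recovers the whole coefficient vector under independent corruption with no moments, and under mislabeling at unknown rates.
\end{itemize}
The last two results need a stronger non-degeneracy condition on the design than \cite{ZZ}; Remark \ref{rem:id} explains why some such condition is unavoidable for Theorem \ref{thm:2}. We do not treat the sparse regime of \cite{ZZ}.

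The method is as follows. Given a direction $\theta$, sort the observations by $x_i^\top\theta$ and pair neighbors. If $\theta$ is correct, the two responses in a pair carry almost the same signal, whatever the link is. If it is not, their difference is correlated with the difference of the features, and this correlation points toward the truth. The link is never estimated, so there is no smoothing bias. Differencing neighbors is due to Yatchew \cite{Yat} in the partially linear model, where the sorting variable is observed. Here that variable is updated along the way, as in the Isotron \cite{KS}. Heavy tails are handled by spectral screening, which we borrow from robust mean estimation \cite{SCV,CDG,DL,DKP} and which \cite{PJL} applied to features. Robust gradient steps on fresh batches are as in \cite{PSBR}.

Section 2 states the model and the conditions on the features. Section 3 gives the estimators and their guarantees. All proofs are in Section 4.

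\section{Problem setup}

We observe i.i.d.\ copies $(x_i,z_i)_{i=1}^n$ of $(x,z)\in\RR^d\times\RR$. In the CGLM,
\begin{equation}\label{eq:cglm}
z=y+\epsilon,\qquad y\mid x\sim P_{x^\top\beta^*},\qquad
P_\eta(dy)=\exp\Bigl\{\frac{y\eta-b(\eta)}{\phi}\Bigr\}\,\mu(dy).
\end{equation}
We assume $\|\beta^*\|_2\le L$ and $0<b''\le M$ on $\RR$. This is the form in which the proofs of \cite{ZZ} use their conditions on $b$. The law $P_\eta$ has mean $b'(\eta)$ and variance $\phi b''(\eta)$, and it is stochastically increasing in $\eta$.

Fix $\alpha\in(0,1]$ and $\kappa,K>0$. The following conditions are to hold for all unit vectors $v$ and, where it appears, all unit vectors $\theta\perp v$.
\begin{itemize}
\item[(F1)] $\PP(|x^\top v|>K)\le\alpha/1000$.
\item[(F2)] $\PP(|x^\top v|\ge\kappa)\ge\alpha$.
\item[(F3)] $\PP\{|x^\top v-h(x^\top\theta)|\ge\kappa\}\ge\alpha$ for every Borel function $h$.
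\item[(F4)] The law of $(x^\top\theta,x^\top v)$ is at least $2\alpha$ times the uniform law on $[-2\kappa,2\kappa]^2$.
\end{itemize}
Condition (F1) only names a quantile: every distribution satisfies it for some $K$. The others express non-degeneracy, and (F4) $\Rightarrow$ (F3) $\Rightarrow$ (F2) when $d\ge2$.

For example, let $x=Rw$, where $w$ is isotropic and log-concave and $R>0$ is independent of $w$ with any fixed law. Then all four conditions hold with parameters free of $d$. This includes the multivariate Cauchy law, and skewed designs with no finite moment of any positive order.

\section{Main results}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and $\preceq$ for the semidefinite order. A \emph{constant} may depend on the parameters in the conditions ($\alpha,\kappa,K,L,M,\sigma$) and on the family $(P_\eta)$, but not on $n$, $d$ or $t$. The letters $c,C$ denote positive constants that may change from line to line. The tuning parameters of our estimators are constants in this sense.

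The data are processed in batches. For a batch of size $N$ and a number $k\ge d$, put
\[
\delta=(k/N)^{1/2},\qquad [a]=\max\{-\delta^{-1},\min(a,\delta^{-1})\}.
\]
``For small $\delta$'' means that $\delta$ is below a suitable constant. This also makes $N\ge\delta^{-2}$ large.

\subsection{Screening}

Given vectors $(u_i)_{i\in I}$ with $|I|\le N$ and a level $\tau>0$, consider the semidefinite program
\begin{equation}\label{eq:sdp}
\min_{w\in[0,1]^I}\ \sum_{i\in I}(1-w_i)\quad\text{subject to}\quad
\frac1N\sum_{i\in I}w_iu_iu_i^\top\preceq\frac{\tau^2}{2}I_d .
\end{equation}
A feasible $w$ whose value is within $1$ of the optimum can be found in polynomial time. For such a $w$, let $\cR_\tau(u_i:i\in I)=\{i:w_i\ge1/2\}$ be the set of retained indices.

\begin{lem}\label{lem:screen}
The set $J=\cR_\tau(u_i:i\in I)$ satisfies $N^{-1}\sum_{i\in J}u_iu_i^\top\preceq\tau^2I_d$. Suppose that, for some $B>0$ and $\nu\le\tau/3$,
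\[
\frac1N\sum_{i\in I}\min\{B^2,(u_i^\top v)^2\}\le\nu^2\quad\text{for all unit }v.
\]
Then $|I\setminus J|\le 8N\nu^2/B^2+2$.
\end{lem}

We screen twice, first the features and then the scores. Given vectors $u_i$ and residuals $r_i$, the screened score is
\begin{equation}\label{eq:G}
G=\frac1N\sum_{i\in J}r_iu_i,\qquad J=\cR_{\tau_2}(r_iu_i:i\in I).
\end{equation}
The next lemma is deterministic. It shows that $G$ points along an unknown vector $\Delta$ whenever the residuals increase with $u_i^\top\Delta$, even at unknown and varying slopes.

\begin{lem}\label{lem:score}
Suppose that $r_i=m_i\,u_i^\top\Delta+e_i+\xi_i$ for $i\in I$, and that the following hold for a constant $C_0$.
\begin{itemize}
\item[(1)] $N^{-1}\sum_Iu_iu_i^\top\preceq C_0I_d$, $0\le m_i\le C_0$, $\|\Delta\|\le C_0$ and $N^{-1}\sum_Ie_i^2\le C_0\delta^2$.
\item[(2)] For all unit $v$, $N^{-1}\sum_I[\xi_iu_i^\top v]^2\le C_0$ and $|N^{-1}\sum_I[\xi_iu_i^\top v]|\le C_0\delta$.
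\item[(3)] At least $\alpha N/4$ indices satisfy $m_i(u_i^\top\Delta)^2\ge\|\Delta\|^2/C_0$.
\end{itemize}
There are $\tau_2$ and $0<c_1\le1\le C_1$, depending only on $C_0$ and $\alpha$, such that for small $\delta$,
\[
G^\top\Delta\ge c_1\|\Delta\|^2-C_1\delta^2,\qquad \|G\|^2\le C_1(\|\Delta\|^2+\delta^2).
\]
\end{lem}

Our estimators use the step size $\gamma=c_1/C_1$. Put $\lambda=(1-\gamma c_1/2)^{1/2}$. Step $j=1,\dots,T$ uses a fresh batch, with
\begin{equation}\label{eq:batch}
N_j=\lfloor(1-\lambda)\lambda^{T-j}n\rfloor,\qquad k_j=d+t+T-j,\qquad \delta_j=(k_j/N_j)^{1/2}.
\end{equation}
Here $T$ is the largest positive integer for which $\delta_1\le\delta_0$, where $\delta_0$ is a small constant. Thus $T=O(\log n)$, $\sum_jN_j\le n$, and $\delta_j\le\delta_0$ for all $j$. If there is no such $T$, then $n\le C(d+t)$ and the theorems below hold for any output of bounded norm.

\subsection{Known link and centered corruption}

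Start from $\beta_0=0$. At the current point $\beta$, take the next batch and screen its features, obtaining $I=\cR_{\tau_1}(x_1,\dots,x_N)$ for a large constant $\tau_1$. Compute \eqref{eq:G} with
\[
u_i=x_i,\qquad r_i=z_i-b'(x_i^\top\beta).
\]
Move to the projection of $\beta+\gamma G$ on the ball of radius $L$ about the origin. The estimator is $\widehat\beta=\beta_T$.

\begin{thm}\label{thm:1}
Assume \eqref{eq:cglm}, (F1) and (F2), and put $\xi=z-b'(x^\top\beta^*)$. Suppose that one of the following holds.
\begin{itemize}
\item[(a)] $\EE(x^\top v)^2\le\sigma^2$ and $\EE\xi^2(x^\top v)^2\le\sigma^2$ for all unit $v$, and $\|\EE\xi x\|\le\sigma(d/n)^{1/2}$.
\item[(b)] $\EE(\xi\mid x)=0$ and $\EE(\xi^2\mid x)\le\sigma^2$.
\end{itemize}
Then for every $t>0$,
\[
\PP\biggl\{\|\widehat\beta-\beta^*\|>C\Bigl(\frac{d+t}{n}\Bigr)^{1/2}\biggr\}\le e^{-t}.
\]
\end{thm}

\begin{rem}
The hypotheses of Theorem 1 of \cite{ZZ} give (F2) by the Paley--Zygmund inequality and (F1) by Markov's inequality. They give (a) by the Cauchy--Schwarz inequality, since $\EE\xi^4\le C$ and $\EE\xi x=\EE\epsilon x$. At polynomially small failure probability, their $d\log n$ therefore becomes $d+\log n$. With fourth moments, this gain could also be obtained by inserting the mean estimator of \cite{Hop} into the scheme of \cite{PSBR}. In case (b), the gradient of the loss need not have a mean.
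\end{rem}

\subsection{Unknown link and unknown corruption}

Let $d\ge2$ and let $\theta^*$ be a unit vector; in the CGLM, $\theta^*=\beta^*/\|\beta^*\|$. We now assume only that a larger index tends to produce a larger response.
\begin{itemize}
\item[(M)] For a known function $\psi$, $\var\{\psi(z_1-z_2)\mid x_1,x_2\}\le\sigma^2$ and
\[
\EE\{\psi(z_1-z_2)\mid x_1,x_2\}=m(x_1,x_2)\,(x_1-x_2)^\top\theta^*.
\]
The unknown function $m$ takes values in $[0,M]$, and $m(x_1,x_2)\ge1/M$ whenever $|x_1^\top\theta^*|\le K$ and $|x_2^\top\theta^*|\le K$.
\end{itemize}
With $\psi(a)=a$, this covers every model with bounded conditional variance and $\EE(z\mid x)=g(x^\top\theta^*)$, where $g$ is unknown, nondecreasing, Lipschitz, and has slope bounded below on $[-K,K]$. In particular, $\EE(\epsilon\mid x)$ may be an unknown function of the index, of constant size. With a bounded $\psi$, the response needs no moments.

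Start from $\theta_0=0$. At the current point $\theta$, take the next batch and proceed as follows.
\begin{enumerate}
\item Put $s_i=x_i^\top\theta$. Sort the observations with $|s_i|\le K$ by $s_i$, breaking ties by index. Pair the first with the second, the third with the fourth, and so on.
\item Keep the pairs whose members both lie in $\cR_{\tau_1}(x_1,\dots,x_N)$.
\item For each kept pair $p=(i,j)$, put
\[
u_p=(I_d-\theta\theta^\top)(x_i-x_j),\qquad r_p=\psi(z_i-z_j).
\]
\item Compute \eqref{eq:G} and move to $(\theta+\gamma G)/\|\theta+\gamma G\|$, or to any unit vector if the denominator vanishes.
\end{enumerate}
The estimator is $\widehat\theta=\theta_T$. The two members of a typical pair are close along $\theta$. The next lemma shows that many pairs are nevertheless separated in any given orthogonal direction.

\begin{lem}\label{lem:pairs}
Assume (F1) and (F3), and let $\tau_1\ge5K$. Let $\theta$ be zero or a unit vector, and let $v\perp\theta$ be a unit vector. For small $\delta$, with probability at least $1-3e^{-4k}$, at least $\alpha N/4$ kept pairs $p=(i,j)$ satisfy
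\[
|u_p^\top v|\ge\kappa,\qquad |x_i^\top\theta^*|\le K,\qquad |x_j^\top\theta^*|\le K.
\]
\end{lem}

\begin{thm}\label{thm:2}
Assume (F1), (F3) and (M). Then for every $t>0$,
\[
\PP\biggl\{\|\widehat\theta-\theta^*\|>C\Bigl(\frac{d+t}{n}\Bigr)^{1/2}\biggr\}\le \frac12e^{-t}.
\]
Computing $\widehat\theta$ takes $O(\log n)$ steps, each with one sort and two programs of the form \eqref{eq:sdp}.
\end{thm}

\begin{rem}\label{rem:id}
Condition (F3) cannot be replaced by (F2). Suppose that $x^\top v=h(x^\top\theta^*)$ for some $v\perp\theta^*$ and a nonlinear Lipschitz function $h$. For small $a$, the index $x^\top(\theta^*+av)$ is then an increasing bi-Lipschitz function of $x^\top\theta^*$, so the direction is not identifiable. The length $\|\beta^*\|$ is not identifiable under (M) either, since it can be absorbed into the link.
\end{rem}

When the GLM family is known, the length can be recovered in the two situations that motivate the CGLM, heavy-tailed noise and wrong labels, without knowing the law of the corruption.

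\begin{thm}\label{thm:3}
Assume \eqref{eq:cglm}, (F1), (F4), $d\ge2$ and $1/L\le\|\beta^*\|\le L$. Consider either of the following models.
\begin{itemize}
\item[(i)] The corruption $\epsilon$ is independent of $(x,y)$. Its law is unknown, subject only to $\sup_a\PP(|\epsilon-a|\le K)\ge1/2$.
\item[(ii)] The GLM is logistic. Given $(x,y)$, the label is flipped with probability $p_y$, where $p_0$ and $p_1$ are unknown and $1-p_0-p_1\ge1/L$.
\end{itemize}
In each model and for every $t>0$, there is an estimator $\widehat\beta$ with
\[
\PP\biggl\{\|\widehat\beta-\beta^*\|>C\Bigl(\frac{d+t}{n}\Bigr)^{1/2}\biggr\}\le e^{-t}.
\]
It runs in polynomial time, given in case (i) the quantile functions of the family $(P_\eta)$.
\end{thm}

\begin{rem}
In (i), the corruption need not be integrable, symmetric or centered in any sense. Case (ii) removes from Corollary 1 of \cite{ZZ} the moment conditions, the logarithm, and the requirement that the flip probabilities be equal and known. The price in both cases is (F4) and the lower bound on $\|\beta^*\|$. For $n\ge d+t$, the rate in the three theorems cannot be improved, because each covers linear regression with Gaussian design and noise, where it is the classical minimax rate.
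\end{rem}

\begin{thebibliography}{99}\small
\bibitem{BGH} F. Balabdaoui, P. Groeneboom and K. Hendrickx. Score estimation in the monotone single-index model. \emph{Scand. J. Statist.}, 2019.
\bibitem{BC} Y. Baraud and J. Chen. Robust estimation of a regression function in exponential families. arXiv:2011.01657.
\bibitem{BM} D. Bartl and S. Mendelson. On Monte-Carlo methods in convex stochastic optimization. arXiv:2101.07794.
\bibitem{Cat} O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 2012.
\bibitem{CDG} Y. Cheng, I. Diakonikolas and R. Ge. High-dimensional robust mean estimation in nearly-linear time. \emph{SODA}, 2019.
\bibitem{CHK} Y. Cherapanamjeri, S. Hopkins, T. Kathuria, P. Raghavendra and N. Tripuraneni. Algorithms for heavy-tailed statistics: regression, covariance estimation, and beyond. \emph{STOC}, 2020.
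\bibitem{DL} J. Depersin and G. Lecu\'e. Robust sub-Gaussian estimation of a mean vector in nearly linear time. \emph{Ann. Statist.}, 2022.
\bibitem{DKP} I. Diakonikolas, D. Kane and A. Pensia. Outlier robust mean estimation with subgaussian rates via stability. \emph{NeurIPS}, 2020.
\bibitem{FHLZ} Y. Fan, F. Han, W. Li and X.-H. Zhou. On rank estimators in increasing dimensions. \emph{J. Econometrics}, 2020.
\bibitem{GMW} L. Goldstein, S. Minsker and X. Wei. Structured signal recovery from non-linear and heavy-tailed measurements. \emph{IEEE Trans. Inform. Theory}, 2018.
\bibitem{HAS} J. Hausman, J. Abrevaya and F. Scott-Morton. Misclassification of the dependent variable in a discrete-response setting. \emph{J. Econometrics}, 1998.
\bibitem{Hop} S. Hopkins. Mean estimation with sub-Gaussian rates in polynomial time. \emph{Ann. Statist.}, 2020.
\bibitem{HJS} M. Hristache, A. Juditsky and V. Spokoiny. Direct estimation of the index coefficient in a single-index model. \emph{Ann. Statist.}, 2001.
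\bibitem{KKKS} S. Kakade, A. Kalai, V. Kanade and O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. \emph{NeurIPS}, 2011.
\bibitem{KS} A. Kalai and R. Sastry. The Isotron algorithm: high-dimensional isotonic regression. \emph{COLT}, 2009.
\bibitem{KR} T. Klein and E. Rio. Concentration around the mean for maxima of empirical processes. \emph{Ann. Probab.}, 2005.
\bibitem{LM} G. Lugosi and S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. \emph{Ann. Statist.}, 2019.
\bibitem{PJL} A. Pensia, V. Jog and P.-L. Loh. Robust regression with covariate filtering: heavy tails and adversarial contamination. arXiv:2009.12976.
\bibitem{PV} Y. Plan and R. Vershynin. The generalized Lasso with non-linear observations. \emph{IEEE Trans. Inform. Theory}, 2016.
\bibitem{PSBR} A. Prasad, A. Suggala, S. Balakrishnan and P. Ravikumar. Robust estimation via robust gradient estimation. arXiv:1802.06485.
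\bibitem{She} R. Sherman. The limiting distribution of the maximum rank correlation estimator. \emph{Econometrica}, 1993.
\bibitem{SCV} J. Steinhardt, M. Charikar and G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. \emph{ITCS}, 2018.
\bibitem{TLSJ} A. Tajdini, J. C. H. Lee, J. Scarlett and K. Jamieson. Optimal linear regression without a variance. arXiv:2611.27983.
\bibitem{Wei} X. Wei. Structured recovery with heavy-tailed measurements: a thresholding procedure and optimal rates. arXiv:1804.05959.
\bibitem{YBL} Z. Yang, K. Balasubramanian and H. Liu. High-dimensional non-Gaussian single index models via thresholded score function estimation. \emph{ICML}, 2017.
\bibitem{Yat} A. Yatchew. An elementary estimator of the partial linear model. \emph{Econom. Lett.}, 1997.
\bibitem{ZWDD} N. Zarifis, P. Wang, I. Diakonikolas and J. Diakonikolas. Robustly learning single-index models via alignment sharpness. \emph{ICML}, 2024.
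\bibitem{ZZ} Z. Zhu and W. Zhou. Taming heavy-tailed features by shrinkage. arXiv:1710.09020.
\end{thebibliography}

\section{Technical lemmas and proofs}

\begin{lem}\label{lem:clip}
Let $(q_i)_{i\in I}$ be independent random vectors with $N^{-1}\sum_I\EE q_iq_i^\top\preceq\nu^2I_d$. With probability at least $1-e^{-4k}$, for all unit $v$,
\[
\frac1N\sum_I[q_i^\top v]^2\le C,\qquad
\Bigl|\frac1N\sum_I\bigl([q_i^\top v]-\EE q_i^\top v\bigr)\Bigr|\le C\delta,
\]
where $C$ depends only on $\nu$.
\end{lem}

\begin{proof}
Let $f(a)$ be $[a]$ or $\delta[a]^2$. Both functions are $2$-Lipschitz and satisfy $|f(a)|\le\min(|a|,\delta^{-1})$. Put
\[
Z=\sup_{\|v\|=1}\Bigl|\sum_I\{f(q_i^\top v)-\EE f(q_i^\top v)\}\Bigr|.
\]
By symmetrization and contraction, with independent random signs $\varsigma_i$,
\[
\EE Z\le8\,\EE\Bigl\|\sum_I\varsigma_iq_i\Bigr\|\le8\nu(Nd)^{1/2}\le8\nu N\delta.
\]
We use Talagrand's inequality for independent summands \cite{KR}. If the summands are bounded by $U$ and their variances add up to at most $V$, it gives $Z\le C\{\EE Z+(Va)^{1/2}+Ua\}$ with probability at least $1-2e^{-a}$, for a universal $C$. Taking $U=2/\delta$, $V=N\nu^2$ and $a=6k$ yields $Z\le CN\delta$ for both choices of $f$. The lemma follows from $[a]^2\le a^2$ and $|a-[a]|\le\delta a^2$.
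\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:screen}]
The first claim holds because $w_i\ge1/2$ on $J$. The matrix constraint in \eqref{eq:sdp} is strictly feasible, so by Lagrange duality the optimal value is
\begin{equation}\label{eq:dual}
N\sup_{A\succeq0}\Bigl\{\frac1N\sum_I\min(1,u_i^\top Au_i)-\frac{\tau^2}{2}\tr A\Bigr\}.
\end{equation}
We bound this by randomized rounding, as in \cite{DL,DKP}. Let $A=\sum_la_lv_lv_l^\top$ be a spectral decomposition and put $g=\sum_l\varsigma_la_l^{1/2}v_l$, with independent random signs. Then $\|g\|^2=\tr A$. For a fixed $u$, the variable $Y=(u^\top g)^2$ has mean $a=u^\top Au$ and second moment at most $3a^2$. If $a>0$, the Cauchy--Schwarz inequality gives
\[
\EE\min(1,Y)\ge\EE\frac{Y}{1+Y}\ge\frac{a^2}{a+3a^2}\ge\frac14\min(1,a).
\]
Also $\min(1,s^2\tr A)\le(\tr A+B^{-2})\min(B^2,s^2)$ for all real $s$. Applying the hypothesis to $g/\|g\|$ therefore gives
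\[
\frac1N\sum_I\min(1,u_i^\top Au_i)\le4\nu^2(\tr A+B^{-2}).
\]
Since $\tau^2/2\ge4\nu^2$, the value \eqref{eq:dual} is at most $4N\nu^2/B^2$. The computed $w$ has value at most $1$ more than this, and each discarded index contributes at least $1/2$ to it.
\end{proof}

\begin{lem}\label{lem:features}
Assume (F1) and let $\tau_1\ge5K$. For small $\delta$, the following hold with probability at least $1-e^{-4k}$. For every unit $v$, at most $\alpha N/500$ indices have $|x_i^\top v|>K$. At most $\alpha N/30$ indices lie outside $\cR_{\tau_1}(x_1,\dots,x_N)$.
\end{lem}

\begin{proof}
The sets $\{x:|x^\top v|>K\}$ form a class of VC dimension $O(d)$. By the VC inequality, their empirical and true probabilities differ uniformly by at most $C\delta$, with probability at least $1-e^{-4k}$. This proves the first claim. On that event, the hypothesis of Lemma \ref{lem:screen} holds with $B^2=500K^2/\alpha$ and $\nu^2=2K^2$. Hence at most $16\alpha N/500+2\le\alpha N/30$ indices are discarded.
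\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:score}]
Let $\Lambda\ge1$ be chosen below. In this proof, $C$ depends only on $C_0$, and not on $\Lambda$. Put
\[
\omega=\delta+\|\Delta\|/\Lambda,\qquad B=\Lambda/\omega,\qquad f_i=m_iu_i^\top\Delta+e_i.
\]

\emph{Few scores are discarded.} By (1), $N^{-1}\sum_If_i^2\le C(\|\Delta\|^2+\delta^2)$. So at most $CN\omega^2$ indices have $|f_i|>\Lambda$. For every unit $v$, it follows that
\[
\frac1N\sum_I\min\{B^2,(f_iu_i^\top v)^2\}\le C_0\Lambda^2+C\omega^2B^2\le C\Lambda^2.
\]
Since $B\le\Lambda/\delta$, condition (2) gives
\[
\frac1N\sum_I\min\{B^2,(\xi_iu_i^\top v)^2\}\le\frac{\Lambda^2}{N}\sum_I[\xi_iu_i^\top v]^2\le C_0\Lambda^2.
\]
Now use $\min\{B^2,(a+a')^2\}\le2\min(B^2,a^2)+2\min(B^2,a'^2)$. The vectors $r_iu_i$ satisfy the hypothesis of Lemma \ref{lem:screen} with $\nu=C\Lambda$. Take $\tau_2=3\nu$, which does not depend on $\Delta$. As $N\omega^2\ge1$, we obtain $|I\setminus J|\le CN\omega^2$.

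\emph{Expansion in one direction.} Fix a unit $v$ and let $J_v=\{i\in J:|\xi_iu_i^\top v|\le1/\delta\}$. By (2), $|J\setminus J_v|\le C_0N\delta^2$, and so $|I\setminus J_v|\le CN\omega^2$. Three applications of the Cauchy--Schwarz inequality give
\begin{align*}
\Bigl|\frac1N\sum_{J\setminus J_v}r_iu_i^\top v\Bigr|&\le\tau_2\Bigl(\frac{|J\setminus J_v|}{N}\Bigr)^{1/2}\le C\Lambda\delta,\\
\Bigl|\frac1N\sum_{J_v}e_iu_i^\top v\Bigr|&\le C_0\delta,\\
\Bigl|\frac1N\sum_{J_v}\xi_iu_i^\top v\Bigr|&\le\Bigl|\frac1N\sum_I[\xi_iu_i^\top v]\Bigr|+\Bigl|\frac1N\sum_{I\setminus J_v}[\xi_iu_i^\top v]\Bigr|\le C_0\delta+C\omega.
\end{align*}
Consequently,
\begin{equation}\label{eq:expand}
\Bigl|G^\top v-\frac1N\sum_{J_v}m_i(u_i^\top\Delta)(u_i^\top v)\Bigr|\le C\Bigl(\Lambda\delta+\frac{\|\Delta\|}{\Lambda}\Bigr).
\end{equation}

\emph{Conclusion.} The average in \eqref{eq:expand} is at most $C_0^2\|\Delta\|$ in absolute value. Taking the supremum over $v$ gives $\|G\|\le C(\|\Delta\|+\Lambda\delta)$.

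For the lower bound we may assume $\Delta\ne0$, and we take $v=\Delta/\|\Delta\|$. For large $\Lambda$ and small $\delta$, we have $|I\setminus J_v|\le\alpha N/8$. All terms of the average are nonnegative, so by (3) it is at least $\alpha\|\Delta\|/(8C_0)$. Fix $\Lambda$ so large that also $C/\Lambda\le\alpha/(16C_0)$ in \eqref{eq:expand}. Then
\[
G^\top\Delta\ge\frac{\alpha}{16C_0}\|\Delta\|^2-C\Lambda\delta\|\Delta\|,
\]
and Young's inequality completes the proof.
\end{proof}

With $\gamma=c_1/C_1$, the conclusion of Lemma \ref{lem:score} implies
\begin{equation}\label{eq:step}
-2\gamma G^\top\Delta+\gamma^2\|G\|^2\le-\gamma c_1\|\Delta\|^2+C\delta^2.
\end{equation}
The next lemma shows that splitting the sample as in \eqref{eq:batch} costs only a constant factor.

\begin{lem}\label{lem:rec}
If $D_1\le C$ and $D_j\le\lambda^2D_{j-1}+C\delta_j^2$ for $2\le j\le T$, then $D_T\le C'(d+t)/n$. Moreover, $\sum_j4e^{-4k_j}\le e^{-t}/2$.
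\end{lem}

\begin{proof}
Since $N_j\ge1$, we have $N_j\ge(1-\lambda)\lambda^{T-j}n/2$. Hence
\[
D_T\le C\lambda^{2T}+C\sum_{l\ge0}\lambda^{2l}\,\frac{d+t+l}{\lambda^ln}\le C\lambda^{2T}+C\,\frac{d+t}{n}.
\]
By the maximality of $T$, $d+t+T>\delta_0^2\lfloor(1-\lambda)\lambda^Tn\rfloor$. Therefore
\[
\lambda^{2T}\le C\lambda^T(d+t+T)/n\le C(d+t)/n.
\]
The last claim follows from $k_j\ge1+t+T-j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
Consider one step and condition on the earlier batches, so that $\beta$ is fixed. We verify the conditions of Lemma \ref{lem:score} with
\[
\Delta=\beta^*-\beta,\qquad m_i=\int_0^1b''\{x_i^\top(\beta+a\Delta)\}\,da,\qquad e_i=0,\qquad \xi_i=z_i-b'(x_i^\top\beta^*).
\]

\emph{Condition (1)} follows from Lemma \ref{lem:screen}, $b''\le M$ and $\|\Delta\|\le2L$.

\emph{Condition (2), case (b).} Condition on the features, which determine $I$. The vectors $\xi_ix_i$, $i\in I$, are then independent and centered, and $N^{-1}\sum_I\EE(\xi_i^2\mid x_i)x_ix_i^\top\preceq\sigma^2\tau_1^2I_d$. Apply Lemma \ref{lem:clip}.

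\emph{Condition (2), case (a).} Apply Lemma \ref{lem:clip} to $(\xi_ix_i)_{i\le N}$. Since $\|\EE\xi x\|\le\sigma\delta$, it gives (2) for the sums over the whole batch. Next apply it to $(x_i)_{i\le N}$. If $\tau_1$ is a large enough constant, Lemma \ref{lem:screen} with $B=1/\delta$ shows that at most $CN\delta^2$ indices lie outside $I$. Each clipped term is at most $1/\delta$ in size, so removing these indices changes the second average in (2) by at most $C\delta$. The first average can only decrease.

\emph{Condition (3).} Write $\Delta=\|\Delta\|v$ with $v$ a unit vector. By (F2) and Hoeffding's inequality, at least $\alpha N/2$ indices have $|x_i^\top v|\ge\kappa$, with probability at least $1-e^{-4k}$. On the event of Lemma \ref{lem:features}, all but $\alpha N/30+2\alpha N/500$ of them lie in $I$ and satisfy $|x_i^\top\beta|\le KL$ and $|x_i^\top\beta^*|\le KL$. This leaves at least $\alpha N/4$ indices, and for these $m_i\ge\min_{|\eta|\le KL}b''(\eta)>0$.

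The three conditions hold together with probability at least $1-4e^{-4k}$. Projection on the ball does not increase the distance to $\beta^*$, so \eqref{eq:step} gives
\[
\|\beta_j-\beta^*\|^2\le\lambda^2\|\beta_{j-1}-\beta^*\|^2+C\delta_j^2.
\]
A union bound over the steps and Lemma \ref{lem:rec} finish the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pairs}]
Using a regular conditional distribution, define
\[
a(s)=\inf_{r\in\RR}\PP(|x^\top v-r|\ge\kappa\mid x^\top\theta=s).
\]
The probability is upper semicontinuous in $r$, so the infimum may be taken over the rationals. Enumerate them, and let $h(s)$ be the first one that comes within a given tolerance of the infimum. This $h$ is Borel, so (F3) yields $\EE a(x^\top\theta)\ge\alpha$. If $\theta=0$, the same follows from (F3) with constant $h$. By Hoeffding's inequality, with probability at least $1-e^{-4k}$,
\[
\sum_{i=1}^Na(s_i)\ge0.9\,\alpha N.
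\]

Now condition on $s_1,\dots,s_N$. The pairs formed in item 1 of the algorithm, before screening, are then fixed, and the $x_i$ remain independent. Call a pair $(i,j)$ \emph{separated} if $|(x_i-x_j)^\top v|\ge\kappa$. Conditioning further on $x_j$, or on $x_i$, shows that this has probability at least
\[
\max\{a(s_i),a(s_j)\}\ge\{a(s_i)+a(s_j)\}/2.
\]
The pairs are disjoint, so these events are conditionally independent. By Hoeffding's inequality, with probability at least $1-e^{-4k}$, the number of separated pairs is at least
\[
\frac12\sum_{i\text{ paired}}a(s_i)-0.1\,\alpha N.
\]

Intersect these two events with that of Lemma \ref{lem:features}. Then at most $\alpha N/500+1$ indices are unpaired, so at least $\alpha N/3$ pairs are separated. At most $\alpha N/30$ pairs are lost in screening. At most $\alpha N/500$ pairs have a member with $|x_i^\top\theta^*|>K$. More than $\alpha N/4$ separated pairs remain. Finally, $u_p^\top v=(x_i-x_j)^\top v$ because $v\perp\theta$.
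\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
Consider one step and condition on the earlier batches. Put $\Delta=(I_d-\theta\theta^\top)\theta^*$. For a kept pair $p=(i,j)$,
\[
(x_i-x_j)^\top\theta^*=u_p^\top\Delta+(s_i-s_j)\,\theta^\top\theta^*.
\]
By (M), we may therefore write $r_p=m_pu_p^\top\Delta+e_p+\xi_p$, where
\[
m_p=m(x_i,x_j),\qquad e_p=m_p(s_i-s_j)\,\theta^\top\theta^*,\qquad \xi_p=r_p-\EE(r_p\mid x_i,x_j).
\]
We verify the conditions of Lemma \ref{lem:score}, with $I$ the set of kept pairs.

\emph{Condition (1).} The pairs are disjoint and their members were retained. Lemma \ref{lem:screen} thus gives $N^{-1}\sum_pu_pu_p^\top\preceq2\tau_1^2I_d$. The pairs span intervals in $[-K,K]$ with disjoint interiors, so $\sum_p|s_i-s_j|\le2K$. Hence
\[
\frac1N\sum_pe_p^2\le\frac{4M^2K^2}{N}\le4M^2K^2\delta^2.
\]
Also $0\le m_p\le M$ and $\|\Delta\|\le1$.

\emph{Condition (2).} Given all features in the batch, the kept pairs are fixed. The $\xi_p$ are then independent and centered, with variances at most $\sigma^2$. Apply Lemma \ref{lem:clip} to $\xi_pu_p$.

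\emph{Condition (3).} Write $\Delta=\|\Delta\|v$ with a unit vector $v\perp\theta$. Every pair counted in Lemma \ref{lem:pairs} satisfies $m_p(u_p^\top\Delta)^2\ge\kappa^2\|\Delta\|^2/M$.

Thus Lemma \ref{lem:score} applies with probability at least $1-4e^{-4k}$. By Lemma \ref{lem:rec}, it applies at all steps with probability at least $1-e^{-t}/2$. We work on this event and put $D_j=\|\theta_j-\theta^*\|^2$.

At the first step, $\theta=0$ and $\Delta=\theta^*$. Hence $G^\top\theta^*\ge c_1-C_1\delta_0^2>0$, which gives $D_1\le2$.

Now let $j\ge2$ and suppose that $D_{j-1}\le2$. With $\theta=\theta_{j-1}$,
\[
\|\Delta\|^2=1-(\theta^\top\theta^*)^2=D_{j-1}(1-D_{j-1}/4)\ge D_{j-1}/2.
\]
Since $G\perp\theta$, we have $G^\top(\theta^*-\theta)=G^\top\Delta$ and $\|\theta+\gamma G\|\ge1$. The normalization is therefore the projection on the unit ball, and \eqref{eq:step} gives
\[
D_j\le\|\theta+\gamma G-\theta^*\|^2\le D_{j-1}-\gamma c_1\|\Delta\|^2+C\delta_j^2\le\lambda^2D_{j-1}+C\delta_j^2.
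\]
For small $\delta_0$ the right side is at most $2$, so the induction continues. Lemma \ref{lem:rec} completes the proof.
\end{proof}

\begin{lem}\label{lem:glm}
Let $y\sim P_\eta$, and let $W$ be independent of $y$ with a law that does not depend on $\eta$. Then $H(\eta)=\EE\tanh(y+W)$ satisfies $0\le H'\le(M/\phi)^{1/2}$. If $\PP(|W|\le B)\ge1/8$, then $H'\ge c$ on $[-B,B]$, where $c>0$ depends only on $B$ and the family.
\end{lem}

\begin{proof}
Put $\chi(a)=\EE\tanh(a+W)$ and let $y'$ be an independent copy of $y$. Differentiating the density gives
\[
H'(\eta)=\frac{\cov\{y,\chi(y)\}}{\phi}=\frac{\EE(y-y')\{\chi(y)-\chi(y')\}}{2\phi}.
\]
The first claim follows because $\chi$ is increasing, $|\chi|\le1$ and $\var(y)\le\phi M$. Under the condition on $W$,
\[
H'(\eta)\ge\frac1{16\phi}\,\EE\frac{(y-y')^2}{\cosh^2(|y|+|y'|+B)}.
\]
The right side is positive and continuous in $\eta$.
\end{proof}

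\begin{proof}[Proof of Theorem \ref{thm:3}]
Write $\beta^*=\rho^*\theta^*$ with $\rho^*\in[1/L,L]$. Put $N=\lfloor n/2\rfloor$ and $k=d+t$. We may assume that $\delta$ is small, since otherwise $\widehat\beta=0$ suffices.

\emph{The direction.} We check (M), with new constants, for $\psi=\tanh$. In case (i), let
\[
\Psi(\eta_1,\eta_2)=\EE\tanh(y_1-y_2+\epsilon_1-\epsilon_2),\qquad y_l\sim P_{\eta_l},
\]
with all four variables independent. By symmetry, $\Psi(\eta,\eta)=0$. Apply Lemma \ref{lem:glm} with $W=\epsilon_1-\epsilon_2-y_2$. We have $\PP(|\epsilon_1-\epsilon_2|\le2K)\ge1/4$, and Chebyshev's inequality controls $y_2$ when $\eta_2$ is bounded. Hence $0\le\partial_1\Psi\le C$ everywhere, and $\partial_1\Psi\ge c$ on $[-KL,KL]^2$. Integrating in the first argument from $\eta_2$ to $\eta_1$ gives (M).

In case (ii), $\tanh(z_1-z_2)=\tanh(1)(z_1-z_2)$ and
\begin{equation}\label{eq:flip}
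\EE(z\mid x)=p_0+(1-p_0-p_1)\,b'(x^\top\beta^*),
\end{equation}
so (M) holds again. In both cases, Theorem \ref{thm:2} applied to the first $N$ observations gives $\|\widehat\theta-\theta^*\|\le C\delta$ with probability at least $1-e^{-t}/2$. We condition on such a $\widehat\theta$.

\emph{Four groups.} Screen the features of the next $N$ observations at level $5K$, and put $s_i=x_i^\top\widehat\theta$. Consider the intervals
\[
A_0=[-2\kappa,-3\kappa/2],\quad A_1=[0,\kappa/2],\quad A_2=[3\kappa/4,5\kappa/4],\quad A_3=[3\kappa/2,2\kappa].
\]
By (F4), $s_i$ falls in each of them with probability at least $\alpha/4$. By Hoeffding's inequality and Lemma \ref{lem:features}, with probability at least $1-5e^{-4k}$, each interval contains at least $N'=\lceil\alpha N/8\rceil$ retained points. Let $\cG_l$ consist of the first $N'$ retained indices with $s_i\in A_l$. Lemma \ref{lem:screen} and the Cauchy--Schwarz inequality give
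\begin{equation}\label{eq:index}
\frac1{N'}\sum_{i\in\cG_l}|x_i^\top\beta^*-\rho^*s_i|\le C\|\widehat\theta-\theta^*\|\le C\delta.
\end{equation}
We condition on these features. It remains to find $\widehat\rho$ with $|\widehat\rho-\rho^*|\le C\delta$ with probability at least $1-3e^{-4k}$. Indeed, $\widehat\beta=\widehat\rho\,\widehat\theta$ then has the stated error, and the total failure probability is at most $e^{-t}/2+8e^{-4k}\le e^{-t}$.

\emph{The length in case (i).} Match $\cG_3$ with $\cG_0$ in order of index. Draw independent uniform variables $U_i$, and let $y_i(\rho)$ be the $U_i$-quantile of $P_{\rho s_i}$. Summing over the matched pairs, with $i\in\cG_3$ and $j\in\cG_0$, define
\[
Q(\rho)=\frac1{N'}\sum_{(i,j)}\tanh\{z_i-y_i(\rho)-z_j+y_j(\rho)\},\qquad 0\le\rho\le2L.
\]
Since $s_i>0>s_j$, the function $Q$ is nonincreasing. Let $\bar Q$ be its conditional mean.

Suppose for a moment that $x_i^\top\beta^*=\rho^*s_i$ for all $i$. Then $y_i-y_i(\rho^*)$, $y_j-y_j(\rho^*)$ and $\epsilon_i-\epsilon_j$ would be independent and symmetric, and $\bar Q(\rho^*)$ would vanish. The upper bound in Lemma \ref{lem:glm} and \eqref{eq:index} therefore give $|\bar Q(\rho^*)|\le C\delta$.

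By \eqref{eq:index} and Markov's inequality, in at least half of the pairs both true indices are bounded in size by $2\kappa L+1$. For such a pair, apply the lower bound in Lemma \ref{lem:glm} to $y_i(\rho)$, with $W=z_j-z_i-y_j(\rho)$. As $s_i\ge3\kappa/2$, the mean of that summand has derivative at most $-c$ in $\rho$. The means of the other summands are nonincreasing, so $\bar Q'\le-c$ on $[0,2L]$.

For a large constant $C'$, Hoeffding's inequality at two points now gives
\[
Q(\rho^*-C'\delta)>0>Q(\rho^*+C'\delta)
\]
with probability at least $1-2e^{-4k}$. Bisection for a sign change of $Q$, to accuracy $1/n$, produces the required $\widehat\rho$.

\emph{The length in case (ii).} Let $\bar z_l$ and $\mu_l(\rho)$ be the averages of $z_i$ and $b'(\rho s_i)$ over $\cG_l$. Put
\[
\widehat R=\frac{\bar z_2-\bar z_1}{\bar z_3-\bar z_1},\qquad
R(\rho)=\frac{\mu_2(\rho)-\mu_1(\rho)}{\mu_3(\rho)-\mu_1(\rho)}.
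\]
By \eqref{eq:flip}, \eqref{eq:index} and Hoeffding's inequality, with probability at least $1-3e^{-4k}$,
\[
|\bar z_l-p_0-(1-p_0-p_1)\mu_l(\rho^*)|\le C\delta,\qquad l=1,2,3.
\]
Since $(1-p_0-p_1)\{\mu_3(\rho^*)-\mu_1(\rho^*)\}\ge c$, the unknown flip probabilities cancel in the ratio, and $|\widehat R-R(\rho^*)|\le C\delta$.

We show that $R'\ge c$ on $[1/L,L]$. Let $F_l$ be the empirical distribution function of $(s_i)_{i\in\cG_l}$. Then
\[
\mu_l(\rho)-\mu_1(\rho)=\rho\int_0^{2\kappa}b''(\rho s)\{F_1(s)-F_l(s)\}\,ds,\qquad l=2,3.
\]
The ordering of $A_1,A_2,A_3$ implies $F_1-F_2=(F_1-F_3)(1-F_2)$. Thus $R(\rho)=1-\EE F_2(S)$, where $S$ has density proportional to $b''(\rho s)\{F_1(s)-F_3(s)\}$ on $[0,2\kappa]$. For the logistic family, $\partial_\rho\log b''(\rho s)=-s\tanh(\rho s/2)$, and so
\[
R'(\rho)=\cov\{F_2(S),\,S\tanh(\rho S/2)\}.
\]
Both functions of $S$ are nondecreasing. On the two gaps $(\kappa/2,3\kappa/4)$ and $(5\kappa/4,3\kappa/2)$ we have $F_1-F_3=1$, so $S$ falls in each with probability at least $c$. From the first gap to the second, $F_2$ rises from $0$ to $1$ and $s\tanh(\rho s/2)$ rises by at least $c$. Writing the covariance with an independent copy of $S$ gives $R'\ge c$.

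Let $\widehat\rho$ minimize $|R(\rho)-\widehat R|$ over $[1/L,L]$, computed by bisection to accuracy $1/n$. Then $|\widehat\rho-\rho^*|\le C\delta$, which completes the proof.
\end{proof}

\end{document}
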